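\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\xc}{xc}

\title{Nearly tight bounds on exact formulations and algorithms for the planar generalized maximal covering location problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized maximal covering location problem (GMCLP) asks for $p$ facilities that cover customers of largest total weight, where weights may have either sign. We study Euclidean instances with a common coverage distance, in which the $N$ customers and candidate locations lie in a square whose side is $L\ge1$ times that distance. We show that the convex hull of the solutions is a projection of a linear program of size $N^{O(L^{3/2})}$. The problem can be solved within the same time bound, up to a polynomial in the input length. We then show that the exponent $L^{3/2}$ is optimal up to a factor $O(\log^2L)$, even for the classic problem with positive weights. For the size of exact linear formulations, this holds unconditionally for all large $L$. For the running time, it holds under the exponential time hypothesis. Thus the exponent grows roughly as the $3/4$ power of the area of the region, and the square-root behavior familiar from other planar problems fails.
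\end{abstract}

\section{Introduction}

In the maximal covering location problem (MCLP) of \citet{CR}, a planner opens $p$ facilities and collects the weight of every customer within a given distance of one of them. \citet{BDW} allowed some weights to be negative, to model customers who prefer not to have a facility nearby. The resulting generalized problem (GMCLP) is much harder for mixed integer programming solvers.

\citet{Lv} traced much of this difficulty to a weak linear programming (LP) relaxation, and strengthened the relaxation by presolving and by two-customer inequalities. Their largest gains came on planar instances, generated as in \citet{CFL}, where the side of the region is less than ten times the coverage distance. In four of their six groups of such instances, more than $97\%$ of the gap was closed at the root node on average. This raises a structural question. If the region is $L$ coverage distances wide, how large must an LP be to close the \emph{entire} gap, for all weights and all positions of the points?

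A bound on $L$ does not bound the number of facilities that matter, since arbitrarily many unit disks in a small square can each cover a customer that no other covers. Still, two guesses are natural for an instance with $N$ points. The exponent of $N$ might be proportional to the area $L^2$, or, as in many planar problems, to its square root $L$. We show that both guesses are wrong.

\subsection{Contributions and outlines}

All results concern the Euclidean plane with a common coverage distance.
\begin{itemize}
\item We construct an exact LP formulation of size $N^{O(L^{3/2})}$, and an algorithm with the corresponding running time. They rest on a separator theorem: every solution can be split recursively along curves across which only $O(L^{3/2})$ open facilities need to be remembered.
\item We prove that, for large $L$, exact LP formulations need size $N^{\Omega(L^{3/2}/\log^2L)}$ in the worst case. Under the exponential time hypothesis (ETH), the same exponent is needed for the running time. The proof packs $k$ parallel chains of almost tangent disks into a band of constant width, and turns them through a right angle within length $O(k\log^3k)$.
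\end{itemize}
The two bounds have a common cause. Any number of chains of disks can run straight through a thin strip, but turning them takes area roughly proportional to their number.

Section~\ref{sec:form} states the results. Sections~\ref{sec:guard} and~\ref{sec:sep} prove the separator theorem, and Section~\ref{sec:lp} derives the formulation. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\subsection{Literature review}

The closest exact algorithm is that of \citet{MP}, who select $p$ disks covering the most points in time $N^{O(\sqrt p)}$. They guess separators in the Voronoi diagram of an optimal solution, and we borrow the idea of separating a solution by a curve described by a few of its facilities. Their separators grow with $p$, whereas ours do not. For axis-parallel unit squares, exact dynamic programs for bounded regions underlie the approximation schemes of \citet{EvL} and \citet{CH}. For minimum-weight covering by unit disks, \citet{LJ} gave an approximation scheme with running time $N^{O(1/\varepsilon^9)}$, which treats a square of side $1/\varepsilon$ approximately. See \citet{BCM} for recent approximation results on geometric maximum coverage.

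Lower bounds for such problems usually come from grid tiling \citep{Marx,MS}. These reductions place a $K\times K$ array of constant-size gadgets in a square of side $O(K)$, which gives an exponent linear in $L$. We keep their encoding of values by small displacements; the new part is the layout. \citet{FL} showed that covering by unit disks is NP-hard in arbitrarily thin strips, so it is known that many straight chains fit in little width.

On the polyhedral side, we use the conversion of dynamic programs into LPs due to \citet{MRC}. We also use the lower bound for the correlation polytope of \citet{FMPTW}, in the form given by \citet{KW}.

\section{Problem formulation and main results}\label{sec:form}

Let $\CI$ be the set of candidate locations and $\CJ$ the set of customers, given as rational points in the plane, and let $N=|\CI|+|\CJ|\ge2$. We scale the coverage distance to $1$. An instance has \emph{side $L$}, where $L\ge1$, if its points lie in a square of side $L$. For $S\subseteq\CI$, let $\CC(S)$ be the set of customers within distance $1$ of some point of $S$. Given rational weights $w_j$ and an integer $0\le p\le|\CI|$, the GMCLP maximizes $\sum_jw_jx_j$ over the \emph{coverage polytope}
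\[
\CP=\conv\bigl\{(x,y)=(\chi^{\CC(S)},\chi^S)\,:\,S\subseteq\CI,\ |S|=p\bigr\},
\]
where $\chi$ denotes an incidence vector.

An \emph{exact formulation} of a polytope is a system of linear equations and inequalities whose solution set has that polytope as an affine image. The least possible number of inequalities is its extension complexity, written $\xc$. Passing to a face or an affine image does not increase $\xc$.

\begin{theorem}\label{thm:upper}
For every instance of side $L$, the polytope $\CP$ has an exact formulation with $N^{O(L^{3/2})}$ variables and constraints. The formulation can be constructed, and any linear function can be maximized over $\CP$, in time $N^{O(L^{3/2})}$ times a polynomial in the input length.
\end{theorem}

\begin{theorem}\label{thm:lower}
(i) There is a constant $c>0$ such that, for every sufficiently large $L$, there are instances of side $L$ with arbitrarily large $N$ and
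\[
\xc(\CP)\ge N^{cL^{3/2}/\log^2L}.
\]
(ii) Unless ETH fails, no algorithm solves all instances of side $L$ in time $f(L)\,n^{o(L^{3/2}/\log^2L)}$, where $f$ is computable and $n$ is the input length. This holds even if all weights are positive.
\end{theorem}

In proving Theorem~\ref{thm:upper}, we assume that the $N$ points are distinct and that no customer is at distance exactly $1$ from a candidate. To arrange this, enlarge the coverage distance slightly, perturb the points, and rescale. This preserves the covering relation and needs only polynomially many bits. We fix a square $Q_0$ of side $\Lambda=L+2$ that has all the points in its interior.

\section{Guarded segments}\label{sec:guard}

In this section, we identify segments across which a solution interacts through only a few of its facilities. We then show that paths of such segments have a local convexity property.

\subsection{Guards and links}

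Fix a nonempty set $S\subseteq\CI$, whose elements we call \emph{sites}. Let $d(z)$ be the distance from a point $z$ to $S$, and let $X=\{z:d(z)\ge1\}$. An \emph{edge} is a segment $[g,b]$ from a site $g$ to a customer $b$ that it covers. A set $F\subseteq S$ \emph{guards} a subset of the plane if every edge meeting that subset has its customer in $\CC(F)$.

\begin{proposition}\label{prop:guard}
\begin{itemize}
\item[(i)] The empty set guards $X$. If $a$ is a nearest site to $v$, then $\{a\}$ guards $[a,v]$.
\item[(ii)] If $d(v)\le1$ and $F$ is a nonempty set of nearest sites to $v$, then $F$ guards $\conv(F\cup\{v\})$.
\item[(iii)] Let $s,a,a'$ be sites with $0<|a-s|\le|a'-s|=m$ and $\sin\angle asa'\ge7m$. If $o$ is the incenter of their triangle, then $\{s,a,a'\}$ guards $[s,o]\cup[o,a]$.
\item[(iv)] Partition the sites in a closed disk of radius at most $1/2$ into two nonempty classes. If $a,a'$ is a closest pair from different classes, then $\{a,a'\}$ guards $[a,a']$.
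\end{itemize}
\end{proposition}

\begin{proof}
(i) Edges are shorter than $1$, so they miss $X$. If an edge $[g,b]$ meets $[a,v]$ at $z$, then $a$ is a nearest site to $z$. Hence $|b-a|\le|b-z|+|z-g|\le1$.

In the other cases, suppose that an edge $[g,b]$ meets the set at $z$ and that no proposed guard covers $b$.

(ii) Put $t=d(v)$ and $H=\{u:|u-b|>|u-v|+1-t\}$. This set is convex, since it is where the concave function
\[
|u-b|^2-|u-v|^2-2(1-t)|u-v|-(1-t)^2
\]
is positive. It contains $F$. It also contains $v$, since $|v-b|\ge|a-b|-t>1-t$ for $a\in F$. Thus $z\in H$, and $|g-b|>|g-z|+|z-v|+1-t\ge1$, a contradiction.

The last two cases use an elementary fact. Suppose that the unit disk centered at $b$ meets a segment $[u,u']$ of length at most $1$ but contains neither endpoint. The segment then cuts a cap off the disk, on the side away from $b$. The cap lies in the isosceles triangle with base $[u,u']$ and base angles $\arcsin(|u-u'|/2)$. It also lies in every disk of radius less than $1$ that contains $u$ and $u'$, because such a disk meets a unit circle in an arc shorter than a semicircle.

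(iii) The triangle has diameter at most $2m<1$, so $b$ lies outside it. The point $z$ is not a vertex, so it is interior. Let $[z,b]$ leave the triangle through the side $[u,u']$. Then $z$ lies in the cap, and both $\angle zuu'$ and $\angle zu'u$ are at most $\arcsin m<7m/4$.

Let $\alpha$ and $\beta$ be the angles of the triangle at $s$ and $a$. We have $\alpha\ge7m$ and $\beta\ge(\pi-\alpha)/2\ge7m/2$. Since $z\in[s,o]\cup[o,a]$, one of $\angle zuu'$ and $\angle zu'u$ is at least $\min\{\alpha,\beta\}/2\ge7m/4$, whichever side $[u,u']$ is. This is a contradiction.

(iv) The site $g$ lies in the cap cut off by $[a,a']$. Hence it lies in the given disk, and its distances to $a$ and to $a'$ are both less than $|a-a'|$. Whichever class contains $g$, we obtain a closer pair.
\end{proof}

A \emph{corridor} with guards $F$, where $|F|\le4$, is a set that is guarded by $F$ and is the open $\varepsilon$-neighborhood, for some $\varepsilon>0$, of a connected union of at most six segments containing $F$. Any two points of a corridor are joined inside it by at most eight segments. A \emph{link} is a segment contained in a corridor. Subsegments and small perturbations of links are links. Let $\lk(z,z')$ be the least number of links in a path from $z$ to $z'$.

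There are finitely many edges, so the guards of a compact set also guard a neighborhood of it. By Proposition~\ref{prop:guard}(i), every point lies in a corridor. Compactness then gives $\eta>0$ such that every segment in $Q_0$ of length at most $\eta$ is a link. We take one $\eta$ that works for all of the finitely many site sets. Linear interpolation on a triangulation of mesh $\eta$ gives the following.

\begin{observation}\label{obs:smooth}
Let $f$ be a function on a polygon in $Q_0$ whose values at the ends of any link in the polygon differ by at most $1$. Then there is a continuous piecewise linear function $\tilde f$ with $|\tilde f-f|\le1$.
\end{observation}

\subsection{Local convexity}

\begin{proposition}\label{prop:hull}
Let $\Gamma$ be a compact path-connected set of diameter at most $1/30$. Every $z\in\conv\Gamma$ is joined to $\Gamma$ by a path of at most four links that stays within distance $\diam\Gamma$ of $\conv\Gamma$.
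\end{proposition}

\begin{proof}
Consider any $z\in\conv\Gamma\setminus\Gamma$, and a path in $\Gamma$ through three points whose convex hull contains $z$. Along this path, the polar angle about $z$ varies by at least $\pi$. So some subpath lies in a closed half-plane $H_z$ with $z$ on its boundary, and joins the two boundary rays from $z$. Consequently,
\begin{equation}\label{eq:half}
\text{every path in $H_z$ from $z$ to a point at distance at least $1$ from $z$ meets $\Gamma$.}
\end{equation}
In the following steps, we stop as soon as $\Gamma$ is reached.

\emph{Step 1: one link leads to a point of $\conv\Gamma$ in $S\cup X$.} Let $v$ maximize $\min\{d(v),1\}^2-|v-z|^2$ over the plane. This function is the minimum of $1-|v-z|^2$ and the functions $|v-a|^2-|v-z|^2$, $a\in S$. Their gradients are $2(z-v)$ and $2(z-a)$, and at a maximizer $0$ is a convex combination of active gradients. Hence $z\in\conv V$ for a set $V$ of at most three points, each of which is either a nearest site to $v$ (possible only if $d(v)\le1$) or $v$ itself (possible only if $v\in X$).

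If $z\in V$, there is nothing to do. Otherwise $V$ contains a site, and by Proposition~\ref{prop:guard}(ii) the segments from $z$ to $V$ lie in a corridor. Choose $u\in V\cap H_z$. By \eqref{eq:half}, the ray from $z$ through $u$ meets $\Gamma$. So either $[z,u]$ meets $\Gamma$, or $u\in\conv\Gamma$.

\emph{Step 2: two links suffice if $z\in X$.} Move from $z$ along the inner normal of $H_z$. This ray meets $\Gamma$. If it leaves $X$ earlier, at a point $z'$, then it enters the open unit disk about a site $a$ with $|a-z'|=1$. Thus $a\in H_z$, and $a$ is a nearest site to $z'$. The path $[z,z']\cup[z',a]$ is guarded by $\{a\}$, and it meets $\Gamma$ by \eqref{eq:half}. Until then it stays in $\conv\Gamma$.

\emph{Step 3: three links suffice if $z=s$ is a site.} Call a site \emph{good} if it is a nearest site to some point of $\Gamma$. One link joins a good site to that point, so assume that $s$ is not good. Let $a$ be a good site closest to $s$.

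One of the two rays from $s$ perpendicular to $a-s$ lies in $H_s$, and so contains a point $\gamma\in\Gamma$. Let $D$ be the closed disk with center $\gamma$ and radius $|\gamma-s|\le1/30$. Its boundary is tangent at $s$ to the line $sa$, so
\begin{equation}\label{eq:sine}
\sin\angle asu\ge15\,|u-s|\qquad\text{for all }u\in D\setminus\{s\}.
\end{equation}
Divide the sites in $D$ into those at distance less than $|a-s|$ from $s$ and the rest. The first class contains $s$. The second contains a nearest site to $\gamma$, since that site is good. Let $c$ and $a'$ be a closest pair from the first and second class, respectively.

By \eqref{eq:sine} and Proposition~\ref{prop:guard}(iii), $\{s,a,a'\}$ guards a path of two segments from $s$ to $a$. Append the segment from $a$ to $\Gamma$. To obtain a corridor, we must also connect the guard $a'$ to this path. By Proposition~\ref{prop:guard}(iv), $\{c,a'\}$ guards $[c,a']$. If $c\ne s$, then
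\[
\sin\angle csa+\sin\angle csa'\ge\sin\angle asa'\ge15\,|a'-s|,
\qquad |c-s|<|a-s|\le|a'-s|.
\]
So Proposition~\ref{prop:guard}(iii) applies to $s,c,a$ or to $s,c,a'$, and joins $s$ to $c$ by two more segments. We now have a connected union of at most six segments that contains $\{s,a,a',c\}$ and is guarded by it. Hence the three segments from $s$ to $\Gamma$ are links. Finally, $a$ and $a'$ are within distance $\diam\Gamma$ of $\Gamma$, which gives the distance bound.
\end{proof}

\section{Separators with few links}\label{sec:sep}

We next prove that a ball of radius $\Theta(L)$ in the link distance either leaves the region or has area $\Omega(L)$. Only $O(L)$ such balls can be packed in the region, and this will give separators with $O(L\sqrt L)$ links.

\subsection{Turning requires area}

Put $r=1/360$. The first statement is purely geometric.

\begin{proposition}\label{prop:area}
There is an absolute constant $c_1>0$ with the following property. Let $\Gamma$ be a connected finite union of segments. Suppose that it contains two paths, each of diameter at most $6r$ and with endpoints at distance $r$, such that the two lines through their endpoints make an angle of at least $\pi/6$. Then $\Gamma$ has finitely many connected polygonal subsets of diameter at most $1/30$ whose convex hulls together cover area at least $c_1$.
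\end{proposition}

\begin{proof}
Consider the axis-parallel squares of side $8r$ with corners in $r\mathbb Z^2$. They have diameter less than $1/30$. Every set of diameter at most $7r$ lies in one of them, and every point lies in at most $81$.

A \emph{piece} is a component of $\Gamma\cap Q$, for such a square $Q$, that has diameter at least $r$. For each piece $C$, fix a segment joining two farthest points of $C$, and call it the \emph{axis}. Let $\theta(C)\in\mathbb R/\pi\mathbb Z$ be its direction, and let $\omega(C)$ be the largest distance from a point of $C$ to its line. The direction of any two points of $C$ at distance at least $r$ lies in the interval with center $\theta(C)$ and radius $\pi\omega(C)/r$.

Connect the two given paths by a chain of connected subsets of $\Gamma$ of diameter exactly $r$, in which consecutive sets intersect. In each set choose two points at distance $r$, using the endpoints for the given paths. Two consecutive sets lie in a common piece, so their chosen directions lie in a common interval. The intervals therefore cover measure at least $\pi/6$.

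Scan the pieces with $\omega>0$ by nonincreasing $\omega$. Keep $C$ unless $\theta(C)$ is within $20\omega(C')/r$ of $\theta(C')$ for some $C'$ already kept. The intervals of radius $24\omega(C')/r$ about the kept directions cover all the nondegenerate intervals above. Hence
\begin{equation}\label{eq:width}
\sum_{C\text{ kept}}\omega(C)\ge\frac{\pi r}{288}.
\end{equation}

The \emph{core} of $C$ is the part of $\conv C$ that projects onto the middle third of the axis. Since $\conv C$ contains a triangle of height $\omega(C)$ on the axis, the core has area at least $r\omega(C)/9$.

We claim that distinct kept pieces $C,C'$ of one square have disjoint cores. Put $\omega=\max\{\omega(C),\omega(C')\}$. The angle $\alpha\le\pi/2$ between their axes exceeds $20\omega/r$, so $(r/3)\sin\alpha>3\omega$. Each piece lies in the strip of half-width $\omega$ about its axis. If the cores meet, some point in the middle third of each axis is within $2\omega$ of the line of the other. The ends of each axis then lie on opposite sides of the other strip. So $C$ and $C'$ cross the parallelogram common to the two strips, between different pairs of opposite sides. They must intersect, which is impossible for distinct components.

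Thus no point lies in more than $81$ kept cores, and \eqref{eq:width} gives the result.
\end{proof}

\begin{proposition}\label{prop:growth}
There is an integer $\rho=O(\Lambda)$, independent of $S$, such that every ball $B=\{u:\lk(z,u)\le\rho\}$ contained in the interior of $Q_0$ has area at least $\Lambda$.
\end{proposition}

\begin{proof}
Let $f=\lk(z,\cdot)$, and take $\tilde f$ on $Q_0$ from Observation~\ref{obs:smooth}. For $1\le j\le\rho-10$, let $A_j$ be the component of $\{\tilde f\le j\}$ that contains $z$. It is a compact polygonal subset of $B$. Its outer boundary $\Gamma_j$ is connected, and $\tilde f=j$ on $\Gamma_j$. Let $\Phi_j$ be the largest abscissa in $A_j$ plus the largest ordinate in $A_j$. Then $\Phi_j$ is nondecreasing, and its total increase is $O(\Lambda)$.

Fix a positive multiple $j$ of $20$ with $j\le\rho-30$. Let $u,v\in\Gamma_j$ be a topmost and a rightmost point of $A_j$. Apply Proposition~\ref{prop:hull} to $u$ and the closed upper semicircle of radius $r$ about $u$. This gives a path of at most four links, of diameter at most $6r$, from $u$ to a point $u'$ of the semicircle. In the same way, join $v$ to a point $v'$ of the right semicircle about $v$. Both paths lie in $A_{j+6}$. There are two cases.
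\begin{itemize}
\item[(i)] The point $u'$ is at least $r/2$ above $u$, or $v'$ is at least $r/2$ to the right of $v$. Then $\Phi_{j+20}\ge\Phi_j+r/2$. This happens for only $O(\Lambda)$ values of $j$.
\item[(ii)] Otherwise, $u'-u$ is within $\pi/6$ of horizontal and $v'-v$ is within $\pi/6$ of vertical. Proposition~\ref{prop:area} then applies to the union of $\Gamma_j$ and the two paths, on which $|f-j|\le5$. By Proposition~\ref{prop:hull}, the resulting convex hulls lie in $\{|f-j|\le9\}$. So this set has area at least $c_1$.
\end{itemize}
The sets in (ii) are disjoint subsets of $B$. It suffices to take for $\rho$ a large enough multiple of $\lceil\Lambda\rceil$.
\end{proof}

\subsection{The separator theorem}

A \emph{chord} of a simple polygon is a simple polygonal path whose ends are on the boundary and whose other points are in the interior. Put $\kappa=3\rho(\lfloor\sqrt\Lambda\rfloor+2)=O(L^{3/2})$.

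\begin{theorem}\label{thm:chord}
Let $P\subseteq Q_0$ be a simple polygon whose sides are divided into four nonempty consecutive arcs. For every site set, some two opposite arcs are joined by a chord of at most $\kappa$ links.
\end{theorem}

\begin{proof}
For an interior point $z$, let $f_t(z)$ be the least number of links in a path from arc $t$ to $z$ that lies in the interior except for its first point. If $f_1+f_3\le\kappa$ or $f_2+f_4\le\kappa$ at some point, we join two paths and erase loops to obtain the chord. Suppose that this never happens.

Move the sides of $P$ slightly inward. This gives a polygon $P'$ with four corresponding arcs, where $f_t=1$ on arc $t$. Take $\tilde f_1,\tilde f_2$ on $P'$ from Observation~\ref{obs:smooth}. For $t=1,2$, we have $\tilde f_t\le2$ on arc $t$ and $\tilde f_t\ge\kappa-1$ on the opposite arc. By the Poincar\'e--Miranda theorem, $(\tilde f_1,\tilde f_2)$ takes every value in $[2,\kappa-1]^2$.

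For all integers $1\le\alpha,\beta\le\lfloor\sqrt\Lambda\rfloor+1$, choose a point where the value is $(3\rho\alpha,3\rho\beta)$. All four functions $f_t$ exceed $\rho$ at these points, so their balls of link radius $\rho$ lie in the interior of $P$. The balls are disjoint, since otherwise the values at two centers would differ by at most $2\rho+2<3\rho$ in both coordinates. We have more than $\Lambda$ balls, each of area at least $\Lambda$, in a square of area $\Lambda^2$. This is a contradiction.
\end{proof}

The last step is a continuous version of the fact that a planar graph covered by $k$ balls of radius $\rho$ has branchwidth $O(\rho\sqrt k)$ \citep{DFHT}.

\section{The exact formulation}\label{sec:lp}

In this section, we prove Theorem~\ref{thm:upper}. We define a family of reduced instances, show that every solution decomposes within this family, and write the decomposition as an LP.

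\subsection{Reduced instances}

Put $\lambda=100\kappa$ and $M=9\lambda$. Closed half-planes cut $O(N^2)$ subsets from $\CI\cup\CJ$. Let $\mathcal W$ consist of all unions of at most $M$ sets, each an intersection of three such subsets. By triangulation, $\mathcal W$ contains the subset cut out by any simple polygon with at most $M$ sides. For $W\in\mathcal W$ and $F\subseteq\CI$ with $|F|\le4M$, define the \emph{state} $\sigma(W,F)=(I,J)$ by
\[
I=\{i\in\CI\cap W:\CC(\{i\})\subseteq W\cup\CC(F)\},\qquad J=(\CJ\cap W)\setminus\CC(F).
\]
This is a presolving step: it deletes the customers covered by $F$, and closes the candidates that would cover any further customer outside $W$. There are $N^{O(\kappa)}$ states. They include $(\CI,\CJ)$ and the empty state $(\varnothing,\varnothing)$.

A \emph{transition} at a state $(I,J)$ consists of a set $E\subseteq\CI$ with $|E|\le\lambda$ and two states $(I_1,J_1)$, $(I_2,J_2)$, called its children, such that
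\begin{itemize}
\item[(T1)] $E$, $I_1$, $I_2$ are pairwise disjoint subsets of $I$;
\item[(T2)] $\CC(E)\cap J$, $J_1$, $J_2$ are pairwise disjoint subsets of $J$;
\item[(T3)] $\CC(I_t)\cap J\subseteq J_t\cup\CC(E)$ for $t=1,2$;
\item[(T4)] $|I_t|+|J_t|<|I|+|J|$ for $t=1,2$.
\end{itemize}
If $S_t\subseteq I_t$ and $S=E\cup S_1\cup S_2$, these conditions give
\begin{equation}\label{eq:add}
(\chi^{\CC(S)\cap J},\chi^S)=(\chi^{\CC(E)\cap J},\chi^E)+\sum_{t=1}^2(\chi^{\CC(S_t)\cap J_t},\chi^{S_t}).
\end{equation}
The empty set is \emph{derivable} at the empty state. Recursively, $E\cup S_1\cup S_2$ is derivable at $(I,J)$ if each $S_t$ is derivable at $(I_t,J_t)$ for such a transition.

\begin{proposition}\label{prop:derive}
Every subset of $\CI$ is derivable at $(\CI,\CJ)$.
\end{proposition}

\begin{proof}
Mark the points of $\CI\cup\CJ$. Also mark finitely many other interior points of $Q_0$, so that every disk of radius $\eta/4$ in $Q_0$ contains a marked point. Call a triple $(P,F,S)$ \emph{admissible} if
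\begin{itemize}
\item $P\subseteq Q_0$ is a simple polygon with at most $M$ sides and no marked point on its boundary;
\item $S\subseteq\CI\cap P$ and $F\subseteq\CI\setminus P$;
\item each side has a set of at most four guards with respect to the site set $S\cup F$, and $F$ is the union of these sets.
\end{itemize}
Write $(I,J)=\sigma(P,F)$, identifying $P$ with the input points it contains. An edge from $S$ to a customer outside $P$ crosses a side, so $S\subseteq I$. We prove that $S$ is derivable at $(I,J)$. This suffices, since $(Q_0,\varnothing,S)$ is admissible for every $S\subseteq\CI$.

We use induction on the number of marked points in $P$, and then on the number of sides. If $|S|\le1$, either the state is empty or we use $E=S$ with two empty children. So let $|S|\ge2$. Links and corridors refer to the site set $S\cup F$.

\emph{Notches.} Suppose that a corridor contains a marked point $g$ in the interior of a polygon, and also a point not in the interior. Then it contains a simple path of at most eight segments from $g$ to the boundary. After a perturbation, the path avoids the other marked points and first meets the boundary inside a side. A thin polygonal neighborhood of the path, called a \emph{notch}, contains no marked point except $g$. It is cut off by a chord of at most $17$ segments, all in the same corridor. Removing it adds at most $18$ sides.

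\emph{Splitting $P$.} If $P$ has at least $8\lambda$ sides, divide them into four arcs of at least $2\lambda$ sides each. Cut $P$ along the chord from Theorem~\ref{thm:chord}, perturbed to avoid marked points at the cost of at most one more link. Each of the two parts loses an entire arc.

If $P$ has fewer than $8\lambda$ sides, let $g$ be a rightmost marked point in $P$. It is within distance $\eta$ of the boundary, since otherwise $P$ would contain a marked point farther right. So one link joins $g$ to the boundary. Cut $P$ into a notch around $g$ and the remainder. Each part has fewer marked points than $P$.

In both cases, fix a corridor for each link of the cutting chord. Let $E$ be the set of their guards that belong to $S$; the other guards belong to $F$. Each $g\in E$ shares a corridor with a point of the chord. We can therefore remove these points, one at a time, by notches from the parts that contain them. The new sides need no new guards.

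Call the resulting polygons $P_1$ and $P_2$. We have $|E|\le4(\kappa+1)\le\lambda$, and each $P_t$ has gained at most $\kappa+2+72(\kappa+1)\le\lambda$ sides. In the first case, $P_t$ thus has fewer sides than $P$. In the second, it has at most $M$ sides.

\emph{The transition.} Let $S_t=S\cap P_t$, and let $F_t\subseteq F\cup E$ be the union of the guard sets of the sides of $P_t$. Then $S$ is the disjoint union of $E$, $S_1$, $S_2$. The set $F\cup E$ lies outside $P_t$, and deleting other sites does not affect a set of guards. So $(P_t,F_t,S_t)$ is admissible, and by induction $S_t$ is derivable at $(I_t,J_t)=\sigma(P_t,F_t)$.

An edge from $F\cup E$ to a customer in $P_t$ crosses a side of $P_t$. Therefore
\[
J_t=(\CJ\cap P_t)\setminus\CC(F\cup E),
\]
which gives (T2). We also have $\CC(I_t)\subseteq P_t\cup\CC(F\cup E)$, which gives (T3). Since $E\subseteq S\subseteq I$, we have $\CC(E)\subseteq P\cup\CC(F)$. Hence $I_t\subseteq I$, which gives (T1). If (T4) holds, this transition derives $S$. If it fails for some $t$, then $(I_t,J_t)=(I,J)$ and $S=S_t$, and we are done as well.
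\end{proof}

\subsection{The linear program}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{node} is a pair $(\sigma,q)$ such that some set of cardinality $q$ is derivable at $\sigma$. The root is $((\CI,\CJ),p)$. Label the transitions with cardinalities $q=|E|+q_1+q_2$ in all possible ways, so that each leads from a node to two child nodes. By (T4), all nodes and labeled transitions can be listed by increasing state size, within the stated time.

For a labeled transition $\tau$, let $a_\tau=(\chi^{\CC(E)\cap J},\chi^E)$ and introduce a variable $\mu_\tau\ge0$. The formulation is
\begin{align*}
(x,y)&=\sum_\tau\mu_\tau a_\tau,\\
\sum_{\tau\text{ at }v}\mu_\tau-\sum_{\tau\text{ with child }v}\mu_\tau
&=\begin{cases}1,&v\text{ is the root},\\0,&\text{otherwise},\end{cases}
\qquad\text{for all nodes $v$ with a nonempty state.}
\end{align*}
By Proposition~\ref{prop:derive} and \eqref{eq:add}, every vertex of $\CP$ is obtained by counting the transitions in a derivation.

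For the converse, we argue as \citet{MRC} do. Fix a linear objective $c$. Let $\pi(v)$ be its largest value on the vectors \eqref{eq:add} of the sets derivable at $v$, so that $\pi=0$ at the empty node. A transition $\tau$ at $v$ with children $v_1,v_2$ satisfies
\[
c^\top a_\tau\le\pi(v)-\pi(v_1)-\pi(v_2).
\]
Multiplying by $\mu_\tau$ and summing gives $c^\top(x,y)\le\pi(\text{root})$, which is the maximum over $\CP$. Hence the projection is exactly $\CP$. The values $\pi(v)$ and an optimal solution are computed in one pass by increasing state size.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first reduce Theorem~\ref{thm:lower} to a packing problem for paths with unit steps, and then solve that problem.

\subsection{Wirings}

A \emph{wire} is a polygonal path with segments of length $1$, whose vertices are alternately white and black and whose two ends are white. A \emph{wiring of order $K$} consists of $K$ wires called rows and $K$ wires called columns, such that:
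\begin{itemize}
\item[(W1)] Each row and each column share exactly one vertex. It is black, and the two wires pass straight through it in nonparallel directions. No other vertices coincide.
\item[(W2)] Each white vertex is at distance more than $1$ from every black vertex except its neighbors on its wire.
\end{itemize}

\begin{theorem}\label{thm:wiring}
There is a constant $c_2>0$ such that, for all large $L$, a square of side $L-1$ contains a wiring of order $\lceil c_2L^{3/2}/\log^2L\rceil$. Its coordinates can be computed to any precision.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, assuming Theorem~\ref{thm:wiring}]
Take such a wiring, of order $K$. Let $q\ge2$, write $[q]=\{1,\dots,q\}$, and let $R_{ij}\subseteq[q]^2$ be nonempty relations for $i,j\in[K]$.

At a vertex $v$ of a wire, choose a vector $\tau_v$ that has inner product $1$ with the incoming and outgoing unit steps. At a shared vertex, choose one such vector for the row and one for the column, each orthogonal to the other wire. For a small $\varepsilon>0$, create the following instance.
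\begin{itemize}
\item An unshared black vertex $v$ has the candidates $v+\varepsilon\alpha\tau_v$, with \emph{labels} $\alpha\in[q]$.
\item The vertex $v$ shared by row $i$ and column $j$ has the candidates $v+\varepsilon(\alpha\tau_v^{\rm row}+\beta\tau_v^{\rm col})$ for $(\alpha,\beta)\in R_{ij}$. The label is $\alpha$ on the row and $\beta$ on the column.
\item A white vertex $v$ has the customers $v+\varepsilon(\gamma+\frac12)\tau_v$ for $\gamma\in[q-1]$. Their weight is $1$ if $v$ is an end of its wire, and $2$ otherwise. Unless $v$ is the first vertex, it also has the customer with $\gamma=0$, of weight $2Kq$.
\end{itemize}
Let $p$ be the number of black vertices.

The distance from customer $\gamma$ to a candidate with label $\alpha$ at the preceding black vertex is
\[
1+\varepsilon(\gamma+\tfrac12-\alpha)+O_L(\varepsilon^2q^2).
\]
For the following black vertex, the linear term has the opposite sign. Take $\varepsilon=1/(f_0(L)q^2)$ with $f_0(L)$ large. Then the preceding candidate covers the customer exactly when its label exceeds $\gamma$, and the following one exactly when its label is at most $\gamma$. By (W2), no other candidate covers it. All these distances differ from $1$ by at least $\varepsilon/4$, so the points can be rounded to rationals with $O_L(\log q)$ bits. The instance has side $L$, and $q\le N=O_L(q^2)$.

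Consider a solution that leaves weight at most $2K(q-1)$ uncovered. It covers all customers with $\gamma=0$, so it opens exactly one candidate at each black vertex. If the labels along a wire are $\alpha_1,\dots,\alpha_s$, the uncovered weight on that wire is
\[
(\alpha_1-1)+2\sum_t\max\{\alpha_{t+1}-\alpha_t,0\}+(q-\alpha_s)=q-1+\sum_t|\alpha_{t+1}-\alpha_t|.
\]
Thus every solution leaves at least $2K(q-1)$ uncovered. The solutions attaining this bound correspond exactly to the choices of one label $\alpha_i$ per row and one label $\beta_j$ per column with $(\alpha_i,\beta_j)\in R_{ij}$ for all $i,j$. They span a face of $\CP$. From now on, let each $R_{ii}$ be the equality relation.

(i) Let $q=2^b$ and $R_{ij}=[q]^2$ for $i\ne j$. The vertices of the face correspond to the vectors $\zeta\in\{0,1\}^{Kb}$ that list the bits of the row labels. On the face, each product $\zeta_s\zeta_t$ is a sum of variables $y$ at one shared vertex. Hence the face maps linearly onto the correlation polytope $\conv\{\zeta\zeta^\top:\zeta\in\{0,1\}^{Kb}\}$. That polytope has extension complexity at least $1.5^{Kb}$ \citep[Theorem~1]{KW}. For large $q$ we have $N\le q^3$, so $\xc(\CP)\ge q^{K/2}\ge N^{K/6}$.

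(ii) Under ETH, no algorithm decides in time $f(K)q^{o(K)}$, with $f$ computable, whether a graph on $q$ vertices has a clique of size $K$ \citep{CHKX}. Given $K$, take the least integer $L$ for which Theorem~\ref{thm:wiring} gives order at least $K$, and discard surplus wires. Then $L^{3/2}/\log^2L=O(K)$. For $i\ne j$, let $R_{ij}$ be the adjacency relation of the graph. The bound $2K(q-1)$ is attained exactly when the clique exists, and the claim follows.
\end{proof}

\begin{remark}
All weights above are positive. The same face is therefore a face of the integer hull of the classic MCLP formulation, which allows $x_j=0$ for covered customers. So Theorem~\ref{thm:lower}(i) also holds for that hull.
\end{remark}

\subsection{Moving a bundle of wires}

We draw wires by moving points. In a \emph{move}, every point of a family advances by its own unit vector. The move is \emph{legal} if the new position of each point is at distance more than $1$ from the old position of every other point. Positions at even times will be black, and positions at odd times white.

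The basic maneuver is a \emph{shear}. Suppose that $s$ distinct points lie on a line perpendicular to a unit vector $e$, the \emph{heading}, and let $u$ be another unit vector. Make $s$ moves. In each move, one point takes the step $u$ and the others take the step $e$. The points take their turns in order along the line, starting from the end toward which $u$ points. In total, the family is translated by $(s-1)e+u$.

\begin{observation}\label{obs:shear}
All moves of a shear are legal.
\end{observation}

\begin{proof}
Let $e=(1,0)$, and let $\Delta\ne0$ be the initial ordinate of point $i$ minus that of point $j$. The new position of $i$ minus the old position of $j$ is one of
\[
e+(0,\Delta),\qquad 2e-u+(0,\Delta),\qquad u+(0,\Delta).
\]
The first two vectors are longer than $1$. The third occurs only if $i$ takes its turn before $j$. Then $\langle u,(0,\Delta)\rangle\ge0$, so it is also longer than $1$.
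\end{proof}

Fix an integer $h\ge1$, and put
\[
k=2^h,\qquad\delta=\frac1{100hk},\qquad T=2\cdot10^5h^3k.
\]
For $0\le\ell<h$, define
\[
g_\ell=2^\ell\delta,\qquad D_\ell=g_\ell+\sum_{j<\ell}D_j=(1+\ell/2)\,g_\ell .
\]
The numbers $D_\ell$ are multiples of $\delta$, satisfy $D_\ell\le hg_\ell$, and sum to $1/200$. A \emph{bundle} with base point $o$ and heading $e$ consists of the $k$ points
\[
o+\sum_{\ell<h}i_\ell D_\ell\,e^\perp,\qquad i\in\{0,1\}^h,
\]
where $e^\perp$ is the left unit normal. Two points whose highest differing digit is $\ell$ are at least $g_\ell$ apart.

A sequence of moves \emph{follows} a curve if it has even length, all its moves are legal, and at each time all points are within $1/10$ of a single point of the curve.

\begin{proposition}\label{prop:turn}
(i) A bundle can be translated along its heading by any real distance of at least $T$, following a straight segment.

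(ii) A bundle heading east can be transformed into a bundle heading north, following a curve of length at most $T$ along which both coordinates are nondecreasing.

In both cases, every step is within $5^\circ$ of a direction between the initial and final headings.
\end{proposition}

\begin{proof}
(i) Two shears, at angles $\varphi$ and $-\varphi$ to the heading, advance the bundle by $2k-2(1-\cos\varphi)$. With at most $6000$ such pairs and $0\le\varphi\le1/50$, the total shortfall can be any number in $[0,2]$. Complete the motion by an even number of plain forward moves.

(ii) We use $n_0=10^5h^2k$ stages. In stage $n=1,\dots,n_0$, the heading $e$ has angle $n\theta$, where $\theta=\pi/(2n_0)$. Between operations, the points have the form $o+\sum_\ell i_\ell v_\ell$, and initially $v_\ell=(0,D_\ell)$.

In stage $n$, we \emph{update} each level $\ell<h$ for which $2^\ell$ divides $n$, in increasing order of $\ell$. An update replaces $v_\ell$ by $D_\ell e^\perp$. Level $\ell$ thus lags behind the heading by an angle of at most $2^\ell\theta$, and we always have
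\begin{equation}\label{eq:lag}
|v_\ell-D_\ell e^\perp|\le hg_\ell\,2^\ell\theta\le s_\ell,\qquad\text{where }s_\ell=g_\ell^2/400 .
\end{equation}

To update level $\ell$, group the points by their digits $i_\ell,\dots,i_{h-1}$. The lower levels have just been updated, so each group consists of $2^\ell$ points on a line perpendicular to $e$. For each group, choose unit vectors $u_1,u_2$ with
\[
u_1+u_2=(2-s_\ell)e+i_\ell(D_\ell e^\perp-v_\ell).
\]
They exist because the right side has length at most $2$, by \eqref{eq:lag}. All groups simultaneously perform a shear with their $u_1$, and then a shear with their $u_2$. This takes $2^{\ell+1}$ moves, makes the required change to $v_\ell$, and advances $o$ along $e$.

Within a group, the moves are legal by Observation~\ref{obs:shear}. To compare different groups, note that $\langle u_1+u_2,e\rangle\ge2-2s_\ell$. Hence $|u_1-e|$ and $|u_2-e|$ are at most $2\sqrt{s_\ell}=g_\ell/10$. So during the update, a point deviates from plain forward motion by an amount in $[-2s_\ell,0]$ along $e$, and by at most $g_\ell/10$ along $e^\perp$.

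Take two points in different groups, with highest differing digit $j\ge\ell$. By \eqref{eq:lag}, their difference before the update is within $s_0+\dots+s_j\le2s_j$ of a multiple of $e^\perp$ of length at least $g_j$. In any move of the update, the new position of one minus the old position of the other therefore has component at least $1-4s_j$ along $e$. Its component along $e^\perp$ has absolute value at least $g_j-2s_j-g_j/5\ge g_j/2$. Its squared length is at least
\[
1-8s_j+g_j^2/4>1,
\]
so the move is legal.

Since $k$ divides $n_0$, the last stage updates all levels and ends with a bundle heading north. Level $\ell$ is updated $n_0/2^\ell$ times, so there are $2hn_0=T$ moves in total. The successive positions of $o$ define the required curve. The bounds on the deviations, together with $\sum_\ell|v_\ell|=1/200$, give the remaining assertions.
\end{proof}

\begin{proposition}\label{prop:cross}
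Let several bundles have a common heading, with base points spaced $10$ apart on a line perpendicular to it. In $40/\delta$ moves, all bundles can advance by the same distance while any prescribed disjoint pairs of neighboring bundles exchange places. Two wires from different bundles of an exchanged pair share one vertex, as in (W1). No other vertices coincide, and (W2) holds among the positions visited.
\end{proposition}

\begin{proof}
Let the heading be $(1,0)$, and place the origin at a base point. Put $e_\pm=(\cos\varphi,\pm\sin\varphi)$, where $4\sin\varphi=\delta$. The lattice generated by $2e_+$ and $2e_-$ contains $(0,\delta)$, and hence all starting positions.

In an exchanged pair, the lower bundle always takes the step $e_+$ and the upper bundle always takes $e_-$. Every other bundle repeats the steps $e_+,e_+,e_-,e_-$. After $40/\delta$ moves, the pairs have exchanged places. Two wires of an exchanged pair that approach each other from an initial distance $\Delta$ meet at time $2\Delta/\delta$. This is an even integer strictly between $0$ and $40/\delta$. No other wires meet.

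All black vertices are lattice points, and each white vertex is the midpoint of a lattice edge. A black and a white vertex whose times differ by at least $3$ are more than $1$ apart horizontally. If the times differ by $1$, their difference is $(\pm\cos\varphi,j\sin\varphi)$ with $j$ odd. This vector is longer than $1$ unless it is $\pm e_+$ or $\pm e_-$. Among these four translates of a white vertex, only its two neighbors on its wire are lattice points.
\end{proof}

\subsection{The spiral layout}

\begin{proof}[Proof of Theorem~\ref{thm:wiring}]
Put $m=\lceil h\sqrt T\rceil$. We route $m$ bundles of rows and $m$ bundles of columns along $2m$ parallel tracks of a counterclockwise spiral.

\emph{Tracks.} Leg $n=0,1,\dots$ of track $i\in\{0,\dots,2m-1\}$ has heading angle $n\pi/2$. It lies on the line that has the origin on its left, at distance
\[
4T+5mn+10i.
\]
Consecutive legs are joined by a translated and rotated copy of the curve in Proposition~\ref{prop:turn}(ii). These corners are at distance at least $3T$ from both coordinate axes.

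Consider the corners from east to north, each with its two legs. They lie on translates of one monotone curve by distinct integer multiples of $(10,-10)$. Such translates are at least $10$ apart, since two points of a monotone curve differ in both coordinates with the same sign. The same holds for the other three kinds of corner. It follows that two track points less than $10$ apart lie on the same track, within one corner and its two legs.

\emph{Crossings.} On each leg, the bundles reach the coordinate axis side by side. There they perform up to $h^2$ rounds of Proposition~\ref{prop:cross}, in a zone of length at most $40h^2/\delta\le T$. The straight parts between the zones and the corners are longer than $T$, so Proposition~\ref{prop:turn}(i) traverses them exactly. Each part has an even number of moves, so the colors are consistent even though different bundles take different numbers of steps.

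Start at the zone of leg $0$, with the rows on the first $m$ tracks. In each round, exchange every row bundle that has a column bundle on the next track. After $2m-1$ rounds, each row bundle has passed each column bundle exactly once. Stop there, and delete the first and last vertex of each wire. Then (W1) holds, with $K=mk$.

\emph{Property (W2).} Inside a zone, it follows from Proposition~\ref{prop:cross}. A vertex strictly inside a zone and a vertex of the other color outside it are more than $1$ apart: either they are at least three nearly parallel steps apart along the leg, or they lie on distant parts of the spiral. For the remaining pairs, the separation of the tracks leaves only vertices of one bundle, within one corner and its two legs. If their times differ by $1$, we use legality. If their times differ by at least $3$, note that every step in between advances by at least $\cos50^\circ$ along the bisector of the two headings. Their distance is then at least $3\cos50^\circ-1/5>1$.

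\emph{Size.} There are at most $2m/h^2+1$ legs, so the wiring lies in a square of side $O(T+m^2/h^2+m)=O(T)$. Its order is
\[
mk\ge hk\sqrt T=\Omega(T^{3/2}/h^2)=\Omega(T^{3/2}/\log^2T).
\]
Given $L$, take the largest $h$ for which the wiring fits, and discard surplus wires. Raising $h$ by one multiplies $T$ by at most $16$, so $T=\Theta(L)$. All coordinates are given by explicit arithmetic, square roots and trigonometric functions.
\end{proof}

\section{Conclusion}\label{sec:conc}

For Euclidean covering location with a common coverage distance in a square of side $L$, we have shown that the worst-case exponent of $N$ lies between $\Omega(L^{3/2}/\log^2L)$ and $O(L^{3/2})$. This holds for the size of exact LP formulations and, under ETH, for the running time. The upper bound allows arbitrary weights, while the lower bound uses only positive ones. So although negative weights badly weaken the standard relaxation, they change this exponent by at most a factor $O(\log^2L)$.

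The constants in our formulation are far too large for computation, and the results do not cover network distances or unequal coverage distances. We also leave open whether the factor $\log^2L$ can be removed.

\begin{thebibliography}{99}\small

\bibitem[Berman et~al.(2009)]{BDW}
O.~Berman, Z.~Drezner, and G.~O. Wesolowsky. The maximal covering problem with some negative weights. \emph{Geographical Analysis}, 41, 2009.

\bibitem[Bhore et~al.(2026)]{BCM}
S.~Bhore, T.~M. Chan, and P.~Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

\bibitem[Chan and Hu(2015)]{CH}
T.~M. Chan and N.~Hu. Geometric red--blue set cover for unit squares and related problems. \emph{Computational Geometry}, 48, 2015.

\bibitem[Chen et~al.(2006)]{CHKX}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72, 2006.

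\bibitem[Church and ReVelle(1974)]{CR}
R.~Church and C.~ReVelle. The maximal covering location problem. \emph{Papers of the Regional Science Association}, 32, 1974.

\bibitem[Cordeau et~al.(2019)]{CFL}
J.-F. Cordeau, F.~Furini, and I.~Ljubi\'c. Benders decomposition for very large scale partial set covering and maximal covering location problems. \emph{European Journal of Operational Research}, 275, 2019.

\bibitem[Demaine et~al.(2005)]{DFHT}
E.~D. Demaine, F.~V. Fomin, M.~Hajiaghayi, and D.~M. Thilikos. Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. \emph{ACM Transactions on Algorithms}, 1, 2005.

\bibitem[Erlebach and van Leeuwen(2010)]{EvL}
T.~Erlebach and E.~J. van Leeuwen. PTAS for weighted set cover on unit squares. In \emph{APPROX}, 2010.

\bibitem[Fiorini et~al.(2012)]{FMPTW}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Linear vs.\ semidefinite extended formulations: exponential separation and strong lower bounds. In \emph{STOC}, 2012.

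\bibitem[Fraser and L\'opez-Ortiz(2017)]{FL}
R.~Fraser and A.~L\'opez-Ortiz. The within-strip discrete unit disk cover problem. \emph{Theoretical Computer Science}, 674, 2017.

\bibitem[Kaibel and Weltge(2015)]{KW}
V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete \& Computational Geometry}, 53, 2015. arXiv:1307.3543.

\bibitem[Li and Jin(2015)]{LJ}
J.~Li and Y.~Jin. A PTAS for the weighted unit disk cover problem. In \emph{ICALP}, 2015. arXiv:1502.04918.

\bibitem[Lv et~al.(2024)]{Lv}
W.~Lv, C.-Y. Yu, J.~Liang, W.-K. Chen, and Y.-H. Dai. Presolving and cutting planes for the generalized maximal covering location problem. arXiv:2409.09834, 2024.

\bibitem[Martin et~al.(1990)]{MRC}
R.~K. Martin, R.~L. Rardin, and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Operations Research}, 38, 1990.

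\bibitem[Marx(2007)]{Marx}
D.~Marx. On the optimality of planar and geometric approximation schemes. In \emph{FOCS}, 2007.

\bibitem[Marx and Pilipczuk(2015)]{MP}
D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{ESA}, 2015. arXiv:1504.05476.

\bibitem[Marx and Sidiropoulos(2014)]{MS}
D.~Marx and A.~Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In \emph{SoCG}, 2014.

\end{thebibliography}
\end{document}
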